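\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\def\no{\nonumber}
\def\T{\mathbb{T}}
\def\la{\langle}
\def\ra{\rangle}
\begin{document}
\title{Quadratic Optimal Control of the Periodic Inviscid Burgers Equation with Final State Constraints: Exact Solution in Two Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers entropy solutions of the inviscid Burgers equation on a circle, with a control acting on the whole circle, a quadratic cost and a prescribed final state. The problem is solved exactly, on every horizon and without linearization, in two regimes. If the initial state obeys an explicit one-sided slope bound, then for arbitrary square-integrable targets we obtain a necessary and sufficient solvability condition, the optimal cost, and an optimal controller in feedback form. If the target is zero, then the initial state may be any square-integrable function, shocks included, and the optimal controls are exactly those generated by a nonlocal feedback whose gain solves a quasilinear Riccati equation. In particular, the least value of $\frac12\iint u^2$ that brings the equation to rest in time $T$ is $\frac1{2T}$ times the squared norm of the uncontrolled solution at time $\frac{2T}3$. Two examples illustrate the formulas.
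\end{abstract}

\begin{IEEEkeywords}
Inviscid Burgers equation, entropy solutions, optimal feedback, final state constraints, Riccati equation.
\end{IEEEkeywords}

\section{Introduction}
First-order hyperbolic partial differential equations (PDEs) describe transport on roads, in reactors and in pipelines. In many such models the speed depends on the state, so that smooth profiles steepen into shocks. The basic example is the inviscid Burgers equation \cite{Daf}. The standard traffic model with quadratic flux reduces to it by an affine change of the unknown.

Two lines of research are relevant here, optimal control and controllability. For linear hyperbolic systems, linear-quadratic (LQ) controllers were obtained from Riccati equations in \cite{Aks,HJZ}, and \cite{BS} treated a linearized traffic model on a finite horizon. Final state constraints were added by Xue, Xu, Zhang and Hu \cite{XXZH}, who found a sufficient solvability condition, an explicit feedback and the optimal cost for a scalar linear equation. That work is our starting point. For nonlinear equations with shocks, the available results include optimality conditions and adjoint calculus \cite{BM,Ulb}, the structure of shocks in controlled solutions \cite{BN}, and numerical feedback synthesis \cite{KHL}. When the control is the initial datum, \cite{AGG} reduced a tracking problem to a projection. On the controllability side, attainable profiles of convex scalar laws were studied in \cite{AM} for boundary controls and in \cite{CM} for source controls, and both kinds of control were combined in \cite{AN}.

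These works give explicit feedback laws for linear dynamics, or else qualitative and numerical information for nonlinear dynamics. To our knowledge, neither the optimal cost nor an optimal feedback has been computed for the constrained problem with distributed control once shocks are admitted. The control-to-state map is then nonlinear and not differentiable in $L^2$, so the multiplier argument of \cite{XXZH} does not establish optimality.

This paper solves that problem for the Burgers equation on a circle, with constant coefficients and full distributed actuation, in two regimes. 1) For initial states with a one-sided slope bound, which include all constants, and for arbitrary $L^2$ targets, we give a necessary and sufficient solvability condition, the exact optimal cost and an optimal controller. 2) For the zero target and arbitrary $L^2$ initial states, we give the exact optimal cost and characterize all optimal controls by one state feedback. Its gain solves a Riccati PDE in which the space variable of the linear theory is replaced by the time left until a characteristic meets a shock. In both regimes optimality is global, among all $L^2$ controls. The case of an arbitrary initial state together with an arbitrary target is not solved here.

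The method attaches a spectral measure to each profile, in terms of which the Hamilton--Jacobi--Bellman equation becomes scalar. It builds on the known description of sticky particles by convex envelopes, $L^2$ projections and nested averages \cite{ERS,BG,NS}. The same envelopes occur in inverse design \cite{EZ}. For continuous solutions, the control energy is the intrinsic Dirichlet energy of Young \cite{You}, who constructed particular minimizers with branching characteristics by calibration. Such branching also occurs in our optimal trajectories.

Section \ref{sec2} formulates the problem, Section \ref{sec3} contains the results, Section \ref{sec4} gives examples, and Section \ref{sec5} concludes. The two theorems are proved in the appendices.

\textbf{Notations.}
$\T=\mathbb R/l\mathbb Z$ with $l>0$. The norm and inner product of $L^2=L^2(\T)$ are $\|\cdot\|$ and $\la\cdot,\cdot\ra$. $BV$ is the Banach space of functions of bounded variation on $\T$, and $c_+=\max(c,0)$. Inequalities such as $y'\geq-\lambda$ hold in the sense of distributions. $M$ denotes constants independent of the approximation parameters.

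\section{Problem Statement}\label{sec2}
The system is
\begin{align}\label{sys}
x_t+\Big(\frac{x^2}2\Big)_z=ax+bu,\qquad x(z,0)=\varphi(z),\qquad z\in\T,\ t\in[0,T],
\end{align}
with constants $a\in\mathbb R$ and $b\neq0$. We use the following classical facts \cite{Kru,Ben,Daf}. For bounded measurable $\varphi,u$ there is a unique bounded entropy solution, and two solutions satisfy
\begin{align}\label{L1}
\|x(t)-\tilde x(t)\|_{L^1}\leq e^{|a|t}\Big(\|\varphi-\tilde\varphi\|_{L^1}+|b|\int_0^t\|u-\tilde u\|_{L^1}\Big).
\end{align}
By density, (\ref{L1}) defines the solution for $\varphi\in L^2$ and $u\in L^1(0,T;L^2)$. For smooth $\varphi,u$, the solution is the limit in $C([0,T];L^2)$ of the smooth solutions $x^\varepsilon$ obtained by adding $\varepsilon x_{zz}$ to the right side of (\ref{sys}). The maximum principle and periodicity give
\begin{align}\label{visc}
|x^\varepsilon|\leq M,\qquad x^\varepsilon_z\leq M,\qquad \|x_z^\varepsilon(t)\|_{L^1}\leq M.
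\end{align}

With $q\geq0$ and $r>0$, the cost is
\begin{align}\label{cost}
J(u)=\frac12\int_0^T\big(q\|x(t)\|^2+r\|u(t)\|^2\big)dt.
\end{align}
Put $\beta=b^2/r$, $\omega=\sqrt{a^2+\beta q}$, and for $\tau>0$
\begin{align*}
B(\tau)=\frac{\omega}{\sinh\omega\tau},\qquad C(\tau)=\omega\coth\omega\tau,\qquad \theta(\tau)=\frac1\omega\tanh\frac{\omega\tau}2.
\end{align*}
For $\omega=0$ these mean $B=C=1/\tau$ and $\theta=\tau/2$. In all cases $C>\omega\geq|a|$, $|a|\theta<1$, and
\begin{align}\label{id}
B'=-BC,\quad C'=-B^2,\quad \theta'=\theta B,\quad C^2-B^2=\omega^2,\quad \theta(B+C)=1.
\end{align}

Let $S_\sigma y$ be the entropy solution at time $\sigma\geq0$ of $x_t+(x^2/2)_z=0$ with datum $y\in L^2$. Let $S_{-\sigma}y=-S_\sigma(-y)$ be its time-reversed counterpart. For a primitive $Y$ of $y$ on $\mathbb R$ and $\sigma>0$, set
\begin{align*}
\Phi_\sigma(z)=Y(z)+\frac{z^2}{2\sigma},\qquad Z_\sigma=\Phi_\sigma-\operatorname{conv}\Phi_\sigma,
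\end{align*}
where $\operatorname{conv}$ is the convex envelope. The function $Z_\sigma$ is continuous, nonnegative and periodic, and it vanishes where $\Phi_\sigma$ is minimal. The components of $\{Z_\sigma>0\}$ are therefore bounded intervals, called the \emph{gaps of level $\sigma$}. They are the intervals that the uncontrolled flow absorbs into shocks before time $\sigma$. Let $E_\sigma y$ be obtained from $y$ by replacing it, on each gap of level $\sigma$, by its mean over that gap.

With $\Pi(g)=q+2ag-\beta g^2$, the Riccati equation of this paper is
\begin{align}\label{ric}
\left\{\aligned
&-g_t=\Pi(g)-\big[1+s(a-\beta g)\big]g_s,\qquad s>0,\ 0\leq t<T,\\
&g(0,t)=0,\qquad g(s,T-)=+\infty.
\endaligned\right.
\end{align}

\begin{problem}\label{P1}
Given $\varphi,\eta\in L^2$ and $T>0$, minimize (\ref{cost}) over all $u\in L^2(\T\times(0,T))$ whose state satisfies $x(\cdot,T)=\eta$. Such controls are called admissible, and the problem is called solvable if a minimizer exists.
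\end{problem}

\begin{remark}
A terminal penalty is constant under the constraint, so it is omitted. A linear transport term $-cx_z$ in (\ref{sys}) can be removed by passing to a moving frame.
\end{remark}
\begin{remark}
Replacing the bracket in (\ref{ric}) by a constant speed gives the Riccati PDE of \cite{XXZH}. Here the speed depends on the gain, and the relevant solution has a shock of its own.
\end{remark}

\section{Main Results}\label{sec3}
We begin with the stability properties used in all limiting arguments.

\begin{lemma}\label{lem1}
(a) The map $(\varphi,u)\mapsto x$ is continuous from $L^2\times L^1(0,T;L^2)$ to $C([0,T];L^2)$.

(b) If $\varphi_n$ converges in $L^2$ and $u_n$ is bounded in $L^\infty(0,T;BV)$, then the states are relatively compact in $C([0,T];L^2)$.
\end{lemma}
\textbf{Proof.}
For $c_0\geq0$ let $c'=|a|c+|b|c_0$, $c(0)=c_0$. Multiplying the viscous equation by $(|x|-c(t))_+\operatorname{sgn}x$ gives
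\begin{align}\label{tail}
\|(|x(t)|-c(t))_+\|\leq e^{|a|t}\Big(\|(|\varphi|-c_0)_+\|+|b|\int_0^t\|(|u|-c_0)_+\|\Big).
\end{align}
Fatou's lemma extends this to all solutions. Along convergent data, and also in case (b), the right side tends to zero uniformly as $c_0\to\infty$. The functions $x_n(t)^2$ are thus uniformly integrable, and it suffices to argue in $C([0,T];L^1)$. Now (a) follows from (\ref{L1}). In (b), applying (\ref{L1}) to translates gives a uniform $L^1$ modulus of continuity in $z$. The equation bounds $\partial_tx_n$ in $W^{-1,1}$, so the Arzel\`a--Ascoli theorem applies.
\hfill$\Box$

Let $P_\sigma$ be the metric projection of $L^2$ onto the closed convex set $K_\sigma=\{y:y'\geq-1/\sigma\}$, and let $R_\sigma y=y-P_\sigma y$. Recall that $P_\sigma$ is $1$-Lipschitz and that $R_\sigma y$ is the gradient of $\frac12\|R_\sigma y\|^2$. The next lemma shows that, for fixed $y$, these nonlinear projections behave like multiplication operators. Part (a) is essentially known \cite{NS}.

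\begin{lemma}\label{lem2}
Let $y\in L^2$.

(a) $R_\sigma y=Z_\sigma'$. Hence $R_\sigma y$ vanishes a.e. off the gaps and has zero mean on each gap, and $z+\sigma P_\sigma y$ is nondecreasing and constant on each gap. The gaps grow with $\sigma$, and $\|S_\sigma y\|=\|P_\sigma y\|$.

(b) There are a measure $\nu_y$ on $(0,\infty]$ of mass $\|y\|^2$ and a linear isometry $h\mapsto h[y]$ from $L^2(\nu_y)$ into $L^2$ such that
\begin{align}\label{calc}
1[y]=y,\qquad \min(1,s/\sigma)[y]=P_\sigma y,\qquad \mathbf 1_{[\sigma,\infty]}[y]=E_\sigma y.
\end{align}
For $h\in C[0,\infty]$, both $h[y]$ and $\int h\,d\nu_y$ depend continuously on $y$.
\end{lemma}
\textbf{Proof.}
(a) The function $y-Z_\sigma'+z/\sigma=(\operatorname{conv}\Phi_\sigma)'$ is nondecreasing, and constant on gaps. So $y-Z_\sigma'\in K_\sigma$, and for $w\in K_\sigma$
\begin{align*}
\la Z_\sigma',w-(y-Z_\sigma')\ra=-\int_\T Z_\sigma\,d(w+z/\sigma)\leq0.
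\end{align*}
This characterizes the projection. As a function of $\lambda=1/\sigma$, $Z_\sigma(z)$ is convex, because $\operatorname{conv}$ is a concave operation. It is also nonincreasing, because adding $cz^2$ with $c>0$ preserves convexity. Hence the gaps grow with $\sigma$.

For smooth $y$ the map $\mu=z+\sigma P_\sigma y$ is Lipschitz, and the Lax--Oleinik formula \cite{Daf} reads $S_\sigma y(w)=(w-\mu^{-1}(w))/\sigma$. Since $\mu-z$ is periodic,
\begin{align*}
\sigma^2\|S_\sigma y\|^2=\int_\T(\mu-z)^2\mu'dz=\int_\T(\mu-z)^2dz=\sigma^2\|P_\sigma y\|^2.
\end{align*}
Density gives the general case.

(b) Write $R^\lambda=R_{1/\lambda}y$, $R^0=y$, $F(\lambda)=\frac12\|R^\lambda\|^2$ and $N(\lambda)=\int_\T Z_{1/\lambda}$. For $0\leq\lambda'\leq\lambda$, the difference $R^{\lambda'}-R^\lambda$ is affine with slope $\lambda'-\lambda$ on each gap of level $1/\lambda$. Integration by parts on these gaps yields
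\begin{align}\label{gram}
\la R^{\lambda'},R^\lambda\ra=2F(\lambda)+(\lambda-\lambda')N(\lambda).
\end{align}
The function $F$ is homogeneous of degree two in $(\lambda,y)$. So it is $C^1$, and $\lambda F'=2F-\la y,R^\lambda\ra$. By (\ref{gram}), $F'=-N$. Moreover $F(\infty)=0$, because $\bigcup_\sigma K_\sigma$ is dense. As $N$ is convex and nonincreasing, the nonnegative measure $A=N''$ on $(0,\infty)$ satisfies
\begin{align*}
N(\lambda)=\int(\rho-\lambda)_+dA(\rho),\qquad 2F(\lambda)=\int(\rho-\lambda)_+^2dA(\rho)\leq\|y\|^2.
\end{align*}
Thus (\ref{gram}) becomes
\begin{align}\label{gram2}
\la R^{\lambda'},R^\lambda\ra=\int(\rho-\lambda')_+(\rho-\lambda)_+dA(\rho),\qquad\lambda>0,\ \lambda'\geq0.
\end{align}
Let $\nu_y$ be the image of $\rho^2dA$ under $s=1/\rho$, completed to mass $\|y\|^2$ by an atom at $\infty$. By (\ref{gram2}), the assignment $1\mapsto y$, $(1-s/\sigma)_+\mapsto R_\sigma y$ preserves inner products. These functions span a dense subspace of $C[0,\infty]$. This gives the isometry and the continuity statement.

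Finally, $\mathbf 1_{[\sigma,\infty]}[y]$ is the limit, as $\sigma'\uparrow\sigma$, of $(\sigma P_\sigma y-\sigma'P_{\sigma'}y)/(\sigma-\sigma')$. This quotient equals $y$ off the gaps of level $\sigma$ and has the same mean as $y$ on each of them. It is constant on the gaps of level $\sigma'$. These eventually contain any compact subinterval of a gap of level $\sigma$, since $Z_\sigma$ is continuous in $\sigma$. The limit is therefore $E_\sigma y$.
\hfill$\Box$

By (\ref{calc}), $\|P_\sigma y\|$ is nonincreasing and $\sigma\|P_\sigma y\|$ is nondecreasing in $\sigma$, and
\begin{align}\label{cons}
\sigma P_\sigma y=\int_0^\sigma E_sy\,ds,\qquad \|E_\sigma y\|\leq\|P_\sigma y\|,\qquad
\|y\|^2-\|S_\sigma y\|^2=\int(\rho^2-\sigma^{-2})_+dA.
\end{align}
The nonlinearity of (\ref{sys}) fits into this calculus as follows.

\begin{lemma}\label{lem3}
If $y$ is smooth, then $-1/\sigma\leq(P_\sigma y)'\leq\max y'$, and
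\begin{align}\label{drift}
\la R_\sigma y,-yy'\ra=\frac1{2\sigma}\big(\|y\|^2-\|P_\sigma y\|^2\big),\qquad \la(R_\sigma y)',y'\ra\geq0.
\end{align}
\end{lemma}
\textbf{Proof.}
Write $P=P_\sigma y$ and $R=R_\sigma y$. The envelope is tangent to $\Phi_\sigma$ at contact points. So $P=y$ off the gaps and at their endpoints, while $P'=-1/\sigma$ inside. This gives the slope bounds. On a gap,
\begin{align*}
-\int Ryy'=\frac1\sigma\int Ry-\int RR'(R+P)=\frac1\sigma\int\Big(Ry-\frac{R^2}2\Big),\qquad \int R'y'=\int (R')^2.
\end{align*}
Summing over the gaps proves (\ref{drift}).
\hfill$\Box$

To state the result for arbitrary targets, define
\begin{align}
L(T)&=\min_{0<\tau\leq T}\frac{C(\tau)-a}{1-a\theta(\tau)},\no\\
U(\tau,y)&=\frac12\int_0^\tau B(\tau')^2\big(\|y\|^2-\|S_{-\theta(\tau')}y\|^2\big)d\tau'\in[0,\infty],\label{U}\\
W(\tau,\varphi,y)&=\frac{C+a}2\|\varphi\|^2+\frac{C-a}2\|y\|^2-B\la S_\theta\varphi,S_{-\theta}y\ra+U(\tau,y),\label{W}
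\end{align}
where $B,C,\theta$ in (\ref{W}) are evaluated at $\tau$. By (\ref{id}), $0<L(T)<1/\theta(T)$.

\begin{theorem}\label{Thm1}
Let $T>0$, $\varphi,\eta\in L^2$ and $\varphi'\geq-L(T)$. Problem \ref{P1} is solvable if and only if
\begin{align}\label{solv}
\int_0^1\frac{\|\eta\|^2-\|S_{-\sigma}\eta\|^2}{\sigma^2}\,d\sigma<\infty.
\end{align}
If (\ref{solv}) fails, there is no admissible control. If it holds, the optimal cost is
\begin{align}\label{J1}
J^*=\frac1\beta W(T,\varphi,\eta),
\end{align}
and there is an optimal pair satisfying, almost everywhere,
\begin{align}\label{fb1}
bu^*(z,t)=-(C+a)\,x^*(z,t)+B\,(S_{-\theta}\eta)\big(z+\theta x^*(z,t)\big),
\end{align}
where $B,C,\theta$ are evaluated at $T-t$.
\end{theorem}
\textbf{Proof.}
The proof is given in Appendix A.
\hfill$\Box$

\begin{remark}
The function $S_{-\theta}\eta$ may have jumps, and we do not assert that the closed loop (\ref{fb1}) has only one solution. For smooth data, the optimal pair of Theorem \ref{Thm1} is obtained from the linear equation (\ref{X}) for its characteristics. For general data it is a limit of such pairs.
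\end{remark}

We turn to the zero target, where the restriction on $\varphi$ can be removed. Let $g_0$ solve
\begin{align}\label{g0}
d(s)g_0'(s)=\Pi(g_0(s)),\qquad g_0(0)=0,\qquad d(s):=1+s(a-\beta g_0(s)),
\end{align}
on the maximal interval $[0,s_*)$ where $d>0$. The function $k(\tau)=(C(\tau)+a)/\beta$ satisfies $k'=\Pi(k)$. Hence $g_0(s)$ and $k(T-t)$ both solve the PDE in (\ref{ric}). We join them along a curve obeying the Rankine--Hugoniot condition
\begin{align}\label{kap}
\kappa'(\tau)=1+\kappa\Big[a-\frac\beta2\big(k(\tau)+g_0(\kappa)\big)\Big],\qquad\kappa(0+)=0,
\end{align}
and set
\begin{align}\label{g}
g(s,t)=\begin{cases}g_0(s),&s<\kappa(T-t),\\ k(T-t),&s\geq\kappa(T-t).\end{cases}
\end{align}

\begin{lemma}\label{lem4}
Equation (\ref{kap}) has a unique solution $\kappa:(0,\infty)\to(0,s_*)$, and $\kappa(\tau)/\tau\to2/3$ as $\tau\to0$. The function $g(\cdot,t)$ is nondecreasing and has a positive jump at $\kappa(T-t)$.
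\end{lemma}
\textbf{Proof.}
Let $k_\infty=(a+\omega)/\beta$. Then $\Pi\geq0$ on $[0,k_\infty]$ and $\Pi(k_\infty)=0$. So $g_0$ is nondecreasing and $0\leq g_0\leq k_\infty<k$. Equation (\ref{kap}) reads $2\kappa'+C\kappa=1+d(\kappa)$, or
\begin{align*}
\kappa(\tau)=\frac12\int_0^\tau\Big(\frac{B(\tau)}{B(\tau')}\Big)^{1/2}\big[1+d(\kappa(\tau'))\big]d\tau'.
\end{align*}
The kernel is at most one. Picard iteration gives a unique local solution, which is positive and asymptotic to $2\tau/3$. It cannot blow up, since $d(s)\leq1+|a|s$. If $s_*<\infty$, then $d(s_*-)=0$. On bounded time intervals $\kappa'=d(\kappa)-\frac\beta2\kappa(k-g_0(\kappa))$ is then negative near $s_*$, so $s_*$ is never reached.
\hfill$\Box$

With $k,\kappa$ evaluated at $T-t$, define
\begin{align}
\mathcal G(t,y)&=\int_0^\kappa g_0'(s)E_sy\,ds+\big(k-g_0(\kappa)\big)E_\kappa y,\label{G}\\
V(t,y)&=\frac12\int_0^\kappa g_0'(s)\|S_sy\|^2ds+\frac12\big(k-g_0(\kappa)\big)\|S_\kappa y\|^2.\label{V}
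\end{align}
In the notation of Lemma \ref{lem2}, $\mathcal G(t,y)=g(\cdot,t)[y]$.

\begin{theorem}\label{Thm2}
Let $\eta=0$, and let $T>0$ and $\varphi\in L^2$ be arbitrary. System (\ref{sys}) with the feedback
\begin{align}\label{fb2}
u(t)=-\frac br\,\mathcal G(t,x(t))
\end{align}
has a solution $x\in C([0,T);L^2)$, and the control of every such solution is admissible. Every admissible control satisfies
\begin{align}\label{sq}
J(u)=V(0,\varphi)+\frac r2\int_0^T\Big\|u(t)+\frac br\,\mathcal G(t,x(t))\Big\|^2dt.
\end{align}
Consequently Problem \ref{P1} is solvable, $J^*=V(0,\varphi)$, and a control is optimal if and only if it satisfies (\ref{fb2}) for a.e. $t$.
\end{theorem}
\textbf{Proof.}
The proof is given in Appendix B.
\hfill$\Box$

Both results are simplest for the minimum-energy problem.

\begin{corollary}\label{Cor1}
Let $a=q=0$ and $b=r=1$.

(a) If $\varphi'\geq-1/T$, $\eta$ satisfies (\ref{solv}), and $e(\sigma)=\|\eta\|^2-\|S_{-\sigma}\eta\|^2$, then
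\begin{align}\label{c1}
J^*=\frac{\|S_{T/2}\varphi-S_{-T/2}\eta\|^2+e(T/2)}{2T}+\frac14\int_0^{T/2}\frac{e(\sigma)}{\sigma^2}d\sigma.
\end{align}

(b) If $\eta=0$ and $\varphi\in L^2$, then
\begin{align}\label{c2}
J^*=\frac{\|S_{2T/3}\varphi\|^2}{2T},\qquad u^*(t)=-\frac{E_{2(T-t)/3}\,x^*(t)}{T-t}.
\end{align}
\end{corollary}
\textbf{Proof.}
Here $B=C=k=1/\tau$, $\theta=\tau/2$, $L(T)=1/T$, $g_0=0$ and $\kappa=2\tau/3$. In (a), $\varphi\in K_{T/2}$, so $\|S_{T/2}\varphi\|=\|\varphi\|$. Substitute into Theorems \ref{Thm1} and \ref{Thm2}.
\hfill$\Box$

\begin{remark}
Some restriction on $\varphi$ is needed in Theorem \ref{Thm1}. In the setting of Corollary \ref{Cor1} with $\eta=0$, formula (\ref{J1}) gives $\|\varphi\|^2/(2T)$. By (\ref{c2}), this exceeds the true cost whenever $\varphi\notin K_{2T/3}$.
\end{remark}

\section{Numerical Examples}\label{sec4}
We take $a=q=0$, $b=r=1$, $l=2$ and $T=6$. All values come from closed formulas.

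First, let $\eta=0$ and $\varphi(z)=z$ on $(-1,1)$, a sawtooth with a shock at $z=1$. Then $S_\sigma\varphi=z/(1+\sigma)$, and (\ref{c2}) gives
\begin{align*}
J^*=\frac1{450}\approx0.00222.
\end{align*}
This value can be checked on an explicit odd trajectory. On $(0,1)$, with $\tau=6-t$, consider the curve $z=1-\frac45(\tau/6)^{3/2}$. Characteristics leave it tangentially on both sides. Those on its right receive no control and run into the shock. Those on its left are braked uniformly to rest, as are the characteristics starting from $(0,\frac15)$. These last two families contribute $\frac1{1125}$ and $\frac1{750}$ to $J$, and the sum is $\frac1{450}$.

The optimal law of the linearized problem, $u=-x/\tau$, also reaches zero. It gives $x=2\tau z/(48-\tau^2)$ and
\begin{align*}
J=\frac43\int_0^6\frac{d\tau}{(48-\tau^2)^2}\approx0.00958,
\end{align*}
about $4.3$ times the optimum.

Second, let $\varphi=0$. Let $\eta$ be the odd triangular wave equal to $z/\epsilon$ on $[0,\epsilon]$ and to $(1-z)/(1-\epsilon)$ on $[\epsilon,1]$. Then $e(\sigma)=0$ for $\sigma\leq\epsilon$, and $e(\sigma)=\frac23[1-(1-\epsilon+\sigma)^{-2}]$ afterwards. By (\ref{c1}),
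\begin{align*}
J^*=\frac1{18}+\frac16\int_\epsilon^3\frac{1-(1-\epsilon+\sigma)^{-2}}{\sigma^2}d\sigma=\frac13\ln\frac1\epsilon+O(1)\qquad(\epsilon\to0).
\end{align*}
The limiting target has an upward jump and violates (\ref{solv}).

\section{Conclusion}\label{sec5}
The quadratic problem with a final state constraint has been solved exactly for the periodic, fully actuated Burgers equation in two regimes: arbitrary targets from initial states with a one-sided slope bound, and the zero target from arbitrary initial states. In both, the cost and the controller are expressed through the uncontrolled flow and scalar ordinary differential equations. Arbitrary pairs of endpoints, inflow boundaries and non-quadratic fluxes are left open.

\appendices
\section{Proof of Theorem \ref{Thm1}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
There are four steps: (i) the lower bound; (ii) the construction of a trajectory for smooth data; (iii) the computation of its cost; (iv) the passage to general data.

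In this appendix, the gaps of a profile $y$ and the measure $A$ are those of $-y$. We write $\check R^\lambda=-R_{1/\lambda}(-y)$, $\check F(\lambda)=\frac12\|\check R^\lambda\|^2$ and $\Lambda=1/\theta=B+C$. By (\ref{id}),
\begin{align*}
\partial_\tau\Big[\frac B2(\rho-\Lambda)_+^2+\frac16(\rho-\Lambda)_+^3\Big]=\frac{B^2}2(\rho^2-\Lambda^2)_+.
\end{align*}
The bracket vanishes for small $\tau$. Integrating in $\tau$ and against $dA$, and using (\ref{cons}), we obtain
\begin{align}\label{UF}
U(\tau,y)=B\check F(\Lambda)+\int_\Lambda^\infty\check F(\lambda)d\lambda.
\end{align}
Thus $U(\tau,\cdot)$ is convex, translation invariant and lower semicontinuous. Also, $U(T,\eta)$ is finite exactly when (\ref{solv}) holds.

For smooth $y$, put $\mu=z+\theta P_\theta(-y)$ and $\tilde y=S_{-\theta}y$. Then $\mu$ is Lipschitz and nondecreasing. It is constant on the gaps of level $\theta$ and equals $z-\theta y$ off them. Moreover $\mu^{-1}(w)=w+\theta\tilde y(w)$ and $\tilde y=y\circ\mu^{-1}$ a.e. The mean of $y$ on a gap is the average of its two endpoint values, and these differ by the length of the gap divided by $\theta$. So $y(1-\theta y')$ has zero integral on each gap, and
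\begin{align}\label{area}
\int_\T\chi\,y(1-\theta y')dz=\int_\T\chi\,y\mu'dz
\end{align}
for every bounded $\chi$ that is constant on each gap.

(i) We prove that every $u\in L^2(\T\times(0,T))$ satisfies
\begin{align}\label{low}
\beta J(u)\geq W(T,\varphi,x(T)).
\end{align}
Mollification preserves the bound on $\varphi'$. By Lemma \ref{lem1} and lower semicontinuity, we may therefore assume that $\varphi$ and $u$ are smooth. Let $y=x^\varepsilon(t)$, so that $y_t=-yy'+f$ with $f=ay+bu+\varepsilon y''$. In this step $B,C,\theta$ are evaluated at $t$.

First consider $U(t,y)$. Its gradient in $y$ is
\begin{align*}
\varrho=B\check R^\Lambda+\int_\Lambda^\infty\check R^\lambda d\lambda,
\end{align*}
where the integrand vanishes for $\lambda\geq\max y'$. Put $\Delta=(\rho^2-\Lambda^2)_+$ and $p=B(\rho-\Lambda)_++\frac12(\rho-\Lambda)_+^2$. For $\rho>\Lambda$ we have $C\rho+p=C\Lambda+\Delta/2$. Hence (\ref{gram2}) gives
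\begin{align*}
2C\la y,\varrho\ra+\|\varrho\|^2=\int(2C\rho p+p^2)dA=\int\Big(BC\Delta+\frac{\Delta^2}4\Big)dA.
\end{align*}
Lemma \ref{lem3} applied to $-y$ gives $\la\check R^\lambda,-yy'\ra=-\frac\lambda2\int(\rho^2-\lambda^2)_+dA$. Therefore
\begin{align}\label{dU}
\frac{dU}{dt}&=\int\Big(\frac{B^2\Delta}2-\frac{B\Lambda\Delta}2-\frac{\Delta^2}8\Big)dA+\la\varrho,f\ra
=-C\la y,\varrho\ra-\frac12\|\varrho\|^2+\la\varrho,f\ra.
\end{align}

Next consider $\Gamma=\la\psi,\tilde y\ra$, where $\psi=S_\theta\varphi$. Since $\theta L(T)<1$, the function $\psi$ is smooth, $\|\psi\|=\|\varphi\|$, $\psi_t=-\theta'\psi\psi'$, and
\begin{align}\label{psi}
\psi'\geq-\frac{L(T)}{1-\theta L(T)}\geq-\frac{C-a}{\theta B}.
\end{align}
Put $\hat\psi=\psi\circ\mu$, $I_1=\frac12\la\psi',\tilde y^2\ra$ and $I_2=\la\psi\psi',\tilde y\ra$. Integration by parts, the substitution $w=\mu(z)$ and (\ref{area}) give
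\begin{align}\label{three}
\la\hat\psi,-yy'\ra=I_1,\qquad \Gamma=\la\hat\psi,y\ra+\theta I_1,\qquad\|\hat\psi\|^2=\|\varphi\|^2-2\theta I_2.
\end{align}
A primitive of $\tilde y$ is $\tilde Y(w)=\max_z[Y(z)-(z-w)^2/(2\theta)]$. It is locally Lipschitz in $(w,t)$, and for a.e. $w$ the unique maximizer is $\mu^{-1}(w)$. Thus $\tilde Y_t=Y_t\circ\mu^{-1}+\theta'\tilde y^2/2$ a.e. The $w$-derivative of $Y_t\circ\mu^{-1}$ is the image of $y_t\,dz$ under $\mu$. Using $1-\theta'=\theta C$, we get
\begin{align*}
\frac{d\Gamma}{dt}=-\theta'I_2+\la\hat\psi,y_t\ra-\theta'I_1=-\theta BI_2+\theta CI_1+\la\hat\psi,f\ra.
\end{align*}
With (\ref{three}) this yields
\begin{align}\label{dG}
\frac d{dt}(-B\Gamma)=BC\la\hat\psi,y\ra+\frac{B^2}2\big(\|\varphi\|^2-\|\hat\psi\|^2\big)-B\la\hat\psi,f\ra.
\end{align}

The first two terms of $W$ have derivative $-\frac{B^2}2(\|\varphi\|^2+\|y\|^2)+(C-a)\la y,f\ra$. Moreover $\la\varrho,\hat\psi\ra=0$: indeed $\hat\psi$ is constant on the gaps of level $\theta$, while $\varrho$ vanishes off them and has zero mean on each. Set $G=Cy-B\hat\psi+\varrho$. Adding (\ref{dU}) and (\ref{dG}), we obtain
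\begin{align}\label{dW}
\frac d{dt}W(t,\varphi,y)&=-\frac12\|G\|^2+\frac{\omega^2}2\|y\|^2+\la G-ay,f\ra\no\\
&=\frac\beta2\big(q\|y\|^2+r\|u\|^2\big)-\frac12\|ay+bu-G\|^2-\varepsilon\la(G-ay)',y'\ra.
\end{align}
Lemma \ref{lem3} gives $\la\varrho',y'\ra\geq0$. Let $O$ be the complement of the gaps of level $\theta$. By (\ref{psi}) and (\ref{visc}), on any interval $[t_0,T]$ with $t_0>0$,
\begin{align*}
\la(G-ay)',y'\ra\geq\int_O\big[C-a+\theta B\psi'(\mu)\big](y')^2dz-B\|\psi'\|_{L^\infty}\|y'\|_{L^1}\geq-M.
\end{align*}
For small $t_0$, (\ref{visc}) and (\ref{UF}) show that $U(t_0,x^\varepsilon(t_0))=0$ for all $\varepsilon$. Integrating (\ref{dW}) and letting $\varepsilon\to0$ gives
\begin{align*}
W(T,\varphi,x(T))\leq W(t_0,\varphi,x(t_0))+\beta J(u).
\end{align*}
The solution $x$ is smooth for small times, and there
\begin{align*}
W=\frac B2\|S_\theta\varphi-S_{-\theta}x\|^2+\frac{C-B}2\big(\|\varphi\|^2+\|x\|^2\big)+\frac a2\big(\|\varphi\|^2-\|x\|^2\big)=O(t_0).
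\end{align*}
This proves (\ref{low}). In particular, an admissible control can exist only under (\ref{solv}).

(ii) Let $\varphi$ and $\eta$ be smooth. From now on $B,C,\theta$ are evaluated at $\tau=T-t$. Put $\mu_\tau(\xi)=\xi+\theta P_\theta(-\eta)(\xi)$ and $\tilde\eta=S_{-\theta}\eta$. Define $X(\xi,t)$ for $t<T$ by
\begin{align}\label{X}
X+\theta(T-t)X_t=\mu_{T-t}(\xi),\qquad X(\xi,0)+\theta(T)\varphi(X(\xi,0))=\mu_T(\xi).
\end{align}
The second equation has a unique solution because $\theta(T)L(T)<1$. Let $v=X_t$, so that $v(\xi,0)=\varphi(X(\xi,0))$.

The map $X(\cdot,t)$ is a convex combination of $X(\cdot,0)$ and the maps $\mu_{\tau'}$ with $\tau\leq\tau'\leq T$. The quantity $\Lambda\partial_\xi\mu_\tau$ equals $\Lambda-\eta'\geq0$ off the gaps and zero on them, so it is nonincreasing in $\tau$. Consequently $X(\xi+l,t)=X(\xi,t)+l$ and
\begin{align}\label{Xb}
0\leq X_\xi\leq m(\tau)\,\partial_\xi\mu_\tau,\qquad m(\tau)=\frac{\theta(T)}{\theta(\tau)\,[1-\theta(T)L(T)]}.
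\end{align}
Consider the open set of $(\xi,t)$ such that $\xi$ lies in a gap of level $\theta$. There $X$, $v$ and $v_t$ are locally independent of $\xi$. If $\xi$ is outside the gaps at some time, it stays outside afterwards, and $X+\theta v=\xi-\theta\eta(\xi)$. Differentiation then gives
\begin{align}\label{vt}
v_t=B\eta(\xi)-Cv.
\end{align}

By (\ref{cons}), $\mu_\tau(\xi)$ is Lipschitz in both variables. For small $\tau$ there are no gaps, and (\ref{vt}) gives $v=\eta\cosh\omega\tau+c(\xi)/B(\tau)$ with $c$ Lipschitz. Thus $X$ and $v$ are Lipschitz up to $t=T$, where $X=\xi$ and $v=\eta$.

Define bounded functions $x$ and $f$ a.e. by $x(X,t)=v$ and $f(X,t)=v_t$. Let $\Theta$ be smooth with primitive $\Theta_1$, and let $\chi(z,t)$ be smooth. Differentiate the identity $\int\Theta(x)\chi\,dz=\int\Theta(v)\chi(X,t)X_\xi\,d\xi$, and integrate the term containing $v_\xi$ by parts. This gives
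\begin{align*}
\frac d{dt}\int_\T\Theta(x)\chi\,dz=\int_\T\big[\Theta'(x)f\chi+\Theta(x)\chi_t+\big(x\Theta(x)-\Theta_1(x)\big)\chi_z\big]dz.
\end{align*}
All entropy inequalities therefore hold, with equality. So $x$ is the entropy solution of (\ref{sys}) with $bu=f-ax$, and $x(T)=\eta$. Almost everywhere on $\{X_\xi>0\}$ we have $\eta(\xi)=\tilde\eta(\mu_\tau(\xi))$, by (\ref{Xb}). Hence (\ref{vt}) is the feedback relation (\ref{fb1}). Inequality (\ref{Xb}) also gives
\begin{align}\label{mono}
\partial_z\big(z+\theta x(z,t)\big)\geq1/m(\tau).
\end{align}

(iii) Write $\mu=\mu_\tau$. By (\ref{area}),
\begin{align*}
Q(t):=\int_\T v\eta\,\mu_\xi\,d\xi=\int_\T v\eta(1-\theta\eta')d\xi.
\end{align*}
Differentiate the last expression. Then use (\ref{area}), (\ref{vt}), $\theta v_\xi=\mu_\xi-X_\xi$ and $\int\eta^2\mu_\xi=\|\tilde\eta\|^2$:
\begin{align*}
Q'=\int_\T v_t\eta\mu_\xi\,d\xi-\frac{\theta B}2\int_\T\eta^2v_\xi\,d\xi
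=-CQ+\frac B2\|\tilde\eta\|^2+\frac B2\int_\T\eta^2X_\xi\,d\xi.
\end{align*}
By (\ref{vt}), $B^2\int\eta^2X_\xi=\|f+Cx\|^2$. Now set
\begin{align*}
\mathcal W(t)=\frac{C+a}2\|x\|^2+\frac{C-a}2\|\eta\|^2-BQ+U(\tau,\eta).
\end{align*}
Since $dC/dt=B^2$, $dB/dt=BC$ and $\frac d{dt}\|x\|^2=2\la x,f\ra$, we find
\begin{align*}
\mathcal W'=\frac{B^2}2\|x\|^2+(C+a)\la x,f\ra-\frac12\|f+Cx\|^2=-\frac\beta2\big(q\|x\|^2+r\|u\|^2\big).
\end{align*}
At $t=0$ we have $v=(S_\theta\varphi)\circ\mu$, so $\mathcal W(0)=W(T,\varphi,\eta)$. For small $\tau$ we have $U=0$, $\int\eta^2\mu_\xi=\|\eta\|^2$, $\int v^2\mu_\xi=\|x\|^2$ and $v-\eta=O(\tau)$. Hence
\begin{align*}
\mathcal W=\frac B2\int_\T(v-\eta)^2\mu_\xi\,d\xi+O(\tau)\to0.
\end{align*}
Therefore $\beta J(u)=W(T,\varphi,\eta)$.

(iv) Let $\eta$ satisfy (\ref{solv}), and let $\varphi_n,\eta_n$ be mollifications of $\varphi,\eta$. Jensen's inequality and lower semicontinuity give $U(T,\eta_n)\to U(T,\eta)$. So the pairs $(x_n,u_n)$ of step (ii) satisfy $\beta J(u_n)\to W(T,\varphi,\eta)$. In particular $u_n$ is bounded in $L^2$, and $x_n$ is bounded in $C([0,T];L^2)$ by (\ref{tail}).

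Fix $T'<T$. On $[0,T']$ both $x_n$ and $S_{-\theta}\eta_n$ have slope at least $-1/\theta$, so they are bounded in $BV$. By (\ref{fb1}) and the monotonicity of $z+\theta x_n$, so is $u_n$. Lemma \ref{lem1}(b) gives a subsequence with $x_n\to x^*$ in $C([0,T'];L^2)$ for every $T'<T$.

The limit inherits (\ref{mono}). So for each $t$ and a.e. $z$, the point $z+\theta x^*$ avoids the countable jump set of $S_{-\theta}\eta$. Monotone functions that converge in $L^2_{\rm loc}$ also converge along any sequence of points tending to a continuity point of the limit. Apply this to $z+\theta x_n$ and to $w+\theta S_{-\theta}\eta_n$. It follows that $u_n$ converges a.e. to the control $u^*$ defined by (\ref{fb1}).

This convergence is bounded on $[0,T']$, and the $L^2$ bound then gives convergence in $L^1(0,T;L^2)$. By Lemma \ref{lem1}(a), $x^*$ is the state of $u^*$ and $x^*(T)=\eta$. Fatou's lemma gives $\beta J(u^*)\leq W(T,\varphi,\eta)$. Together with (\ref{low}), this proves Theorem \ref{Thm1}.

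\section{Proof of Theorem \ref{Thm2}}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
There are four steps: (i) an evolution equation for $\nu_{x(t)}$; (ii) completion of the square on $[0,T']$ with $T'<T$; (iii) the limit $T'\to T$; (iv) existence for the closed loop. Throughout, $f=ax+bu$, and $k,\kappa,\kappa'$ are evaluated at $T-t$.

(i) By (\ref{calc}),
\begin{align*}
H_\sigma(y):=\frac\sigma2\big(\|y\|^2-\|R_\sigma y\|^2\big)=\frac12\int_0^\sigma\|P_sy\|^2ds.
\end{align*}
The gradient of $H_\sigma$ is $\sigma P_\sigma y$. Differentiate $H_\sigma$ along $x^\varepsilon$ and use Lemma \ref{lem3}. The viscous term $-\varepsilon\sigma\la(P_\sigma x^\varepsilon)_z,x_z^\varepsilon\ra$ is $O(\varepsilon)$, by the slope bounds in that lemma and (\ref{visc}). In the limit,
\begin{align}\label{dH}
\frac d{dt}H_\sigma(x)=\frac12\big(\|P_\sigma x\|^2-\|x\|^2\big)+\la\sigma P_\sigma x,f\ra.
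\end{align}
By Lemma \ref{lem1}(a), this holds for all solutions.

For $h$ of bounded variation, continuous at $0$ and constant for large $s$, define
\begin{align*}
\mathcal Th(s)=2s^2\int_s^\infty\frac{h(\sigma)}{\sigma^3}d\sigma=h(0)+\int\min\Big(1,\frac{s^2}{\sigma^2}\Big)dh(\sigma),
\end{align*}
with $\mathcal Th(\infty)=h(\infty)$. By (\ref{calc}), $V(t,y)=\frac12\int\mathcal Tg\,d\nu_y$. For smooth $w$ that is constant for large $s$,
\begin{align}\label{inv}
\mathcal T\Big(w-\frac s2w_s\Big)=w.
\end{align}

Let $h(s,t)$ be smooth, zero at $s=0$, and independent of $s$ for large $s$. Then
\begin{align*}
\frac12\int\mathcal Th\,d\nu_y=-\int_0^\infty h_{ss}H_s(y)\,ds,\qquad h[y]=-\int_0^\infty h_{ss}\,sP_sy\,ds.
\end{align*}
Integrating (\ref{dH}) against $-h_{ss}$ therefore gives
\begin{align}\label{chain}
\frac d{dt}\,\frac12\int\mathcal Th\,d\nu_{x(t)}=\frac12\int\mathcal T(h_t-h_s)\,d\nu_{x(t)}+\la h[x],f\ra.
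\end{align}

(ii) Fix $T'<T$. Let $\chi_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For small $\delta>0$, let $g^\delta$ equal
\begin{align*}
g_0(s)+\big(k-g_0(s)\big)\chi_0\Big(\frac{s-\kappa}\delta\Big)
\end{align*}
in the layer $\kappa-\delta<s<\kappa$, and let $g^\delta=g$ elsewhere. Then $g^\delta$ is smooth, and $g^\delta\to g$ boundedly at every point. By (\ref{inv}),
\begin{align*}
e^\delta:=\mathcal T(g^\delta_t-g^\delta_s)+\Pi(g^\delta)=\mathcal T\zeta,\qquad
\zeta=g^\delta_t-g^\delta_s+\Pi(g^\delta)-\frac s2\partial_s\Pi(g^\delta).
\end{align*}
Outside the layer $\zeta=0$, by (\ref{ric}). Inside it, $\zeta=O(1/\delta)$ and $g_t^\delta=\kappa'g_s^\delta+O(1)$. Hence
\begin{align*}
\int\zeta\,ds=(\kappa'-1)\big(k-g_0(\kappa)\big)-\frac\kappa2\big[\Pi(k)-\Pi(g_0(\kappa))\big]+O(\delta)=O(\delta),
\end{align*}
where the last equality is (\ref{kap}). Thus $e^\delta$ is zero for $s\geq\kappa$, bounded in the layer, and $O(\delta)$ for $s\leq\kappa-\delta$. So $e^\delta\to0$ boundedly at every point.

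Take $h=g^\delta$ in (\ref{chain}). By the isometry,
\begin{align*}
\int\Pi(g^\delta)\,d\nu_x=q\|x\|^2+2a\la g^\delta[x],x\ra-\beta\|g^\delta[x]\|^2,
\end{align*}
and therefore
\begin{align*}
\frac d{dt}\,\frac12\int\mathcal Tg^\delta d\nu_x+\frac12\big(q\|x\|^2+r\|u\|^2\big)=\frac r2\Big\|u+\frac brg^\delta[x]\Big\|^2+\frac12\int e^\delta d\nu_x.
\end{align*}
Integrate and let $\delta\to0$. By dominated convergence, every $u\in L^2(\T\times(0,T'))$ satisfies
\begin{align}\label{sq2}
V(T',x(T'))+\frac12\int_0^{T'}\big(q\|x\|^2+r\|u\|^2\big)dt=V(0,\varphi)+\frac r2\int_0^{T'}\Big\|u+\frac br\mathcal G(t,x)\Big\|^2dt.
\end{align}

(iii) Let $u$ be admissible, and put $\tau=T-T'$. For $T'\leq t\leq T$ set
\begin{align*}
D(t)=H_{T-t+\tau}(x(t))-H_{T-t}(x(t))=\frac12\int_{T-t}^{T-t+\tau}\|P_sx(t)\|^2ds.
\end{align*}
By (\ref{dH}) and (\ref{cons}),
\begin{align*}
|D'|=\Big|\Big\la\int_{T-t}^{T-t+\tau}E_sx\,ds,f\Big\ra\Big|\leq\sqrt{2\tau D}\,\|f\|.
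\end{align*}
Since $D(T)=0$ and $f\in L^2(\T\times(0,T))$, it follows that
\begin{align*}
\|P_{2\tau}x(T')\|^2\leq\frac2\tau D(T')\leq\Big(\int_{T'}^T\|f\|dt\Big)^2=o(\tau).
\end{align*}
Now $\kappa(\tau)\sim2\tau/3$, so for small $\tau$ we have $\kappa\|P_\kappa y\|\leq2\tau\|P_{2\tau}y\|$. Hence $\|P_\kappa x(T')\|^2=o(\tau)$. As $k=O(1/\tau)$ and $g_0(\kappa)\to0$, formula (\ref{V}) gives $V(T',x(T'))\to0$. Thus (\ref{sq2}) implies (\ref{sq}).

Conversely, let $x$ solve the closed loop on $[0,T)$. By (\ref{sq2}), $u\in L^2(\T\times(0,T))$, so $x$ is continuous up to $T$. Moreover
\begin{align*}
\frac k2\|P_\kappa x(T')\|^2\leq V(T',x(T'))\leq V(0,\varphi).
\end{align*}
As $T'\to T$ we have $k\to\infty$. Also $P_\kappa x(T')\to x(T)$, because $P_\kappa$ is $1$-Lipschitz and tends pointwise to the identity. So $x(T)=0$.

(iv) It suffices to solve the closed loop on $[0,T']$, since the construction can be restarted at a sequence of times increasing to $T$. The feedback is discontinuous in the state. We therefore start from the gains $g^\delta$.

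The total variation of $g^\delta[y]=\int g_s^\delta E_sy\,ds$ is bounded uniformly in $y$, $\delta$ and $t\leq T'$. Indeed, the variation of $P_sy$ is at most $2l/s$. The same holds for $E_sy$, which is obtained by averaging $P_sy$ over intervals. This controls the part $s\geq s_0:=\frac12\min_{t\leq T'}\kappa$. By (\ref{cons}), the remaining part equals
\begin{align*}
g_0'(s_0)s_0P_{s_0}y-\int_0^{s_0}g_0''(s)\,sP_sy\,ds,
\end{align*}
whose variation is also bounded. The mean of $g^\delta[y]$ is $k\bar y$, where $\bar y$ is the mean of $y$.

Take the initial state $\varphi_\delta=(1+\sqrt\delta)\varphi$, and let $\alpha'=(a-\beta k)\alpha$ with $\alpha(0)=\bar\varphi_\delta$. Map $y\in C([0,T'];L^2)$ to the state produced by the control
\begin{align*}
-\frac br\big(g^\delta[y]+k(\alpha-\bar y)\big).
\end{align*}
By Lemma \ref{lem1}, this map is continuous and has relatively compact range. All its values have mean $\alpha$. Schauder's theorem gives a fixed point $x^\delta$, which solves the closed loop with gain $g^\delta$. By Lemma \ref{lem1}(b), $x^\delta\to x$ in $C([0,T'];L^2)$ along a sequence $\delta\to0$.

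We next show that $\nu_t^\delta:=\nu_{x^\delta(t)}$ does not concentrate at the jump of $g$. Let $\delta\leq\epsilon$ be small. Let $\chi$ be smooth and even, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\epsilon,\infty)$. Put $w=\chi(s-\kappa)$ and $h=w-\frac s2w_s$. By (\ref{inv}),
\begin{align*}
\mathcal Th=w,\qquad\mathcal Th_t=\kappa'w_s,\qquad
\mathcal Th_s=w_s-\frac12\mathcal Tw_s=w_s+\frac ws-3s^2\int_s^\infty\frac{w}{\sigma^4}d\sigma.
\end{align*}
Here $f=(a-\beta g^\delta)[x^\delta]$, so (\ref{chain}) becomes
\begin{align*}
\frac d{dt}\int w\,d\nu_t^\delta=\int\Big\{\big[\kappa'-1-s(a-\beta g^\delta)\big]w_s+\Big[2(a-\beta g^\delta)-\frac1s\Big]w+3s^2\int_s^\infty\frac w{\sigma^4}d\sigma\Big\}d\nu_t^\delta.
\end{align*}
Where $w_s\neq0$ we have $g^\delta=g$. By (\ref{kap}), the first bracket there equals
\begin{align*}
\operatorname{sgn}(s-\kappa)\,\frac{\beta\kappa}2\big(k-g_0(\kappa)\big)+O(\epsilon).
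\end{align*}
Its sign is opposite to that of $w_s$, and by Lemma \ref{lem4} it is bounded away from zero. The other two terms are $O(w)$ and $O(\epsilon)$. Gronwall's inequality gives
\begin{align}\label{nc}
\sup_{t\leq T'}\int w\,d\nu_t^\delta+\int_0^{T'}\!\!\int|w_s|\,d\nu_t^\delta\,dt\leq M\Big(\int w(\cdot,0)\,d\nu_{\varphi_\delta}+\epsilon\Big).
\end{align}

We apply (\ref{nc}) twice. First take $\epsilon=2\delta$, with $\chi=1$ on $[0,2\delta]$. For $c>0$, the identity $P_\sigma(c\varphi)=cP_{c\sigma}\varphi$ implies $\nu_{c\varphi}(I)=c^2\nu_\varphi(cI)$. For $c=1+\sqrt\delta$ and $I=[\kappa(T)-4\delta,\kappa(T)+4\delta]$, the set $cI$ lies in the open interval $(\kappa(T),\kappa(T)+M\sqrt\delta)$, whose $\nu_\varphi$-measure tends to zero. Therefore
\begin{align*}
\sup_{t\leq T'}\nu_t^\delta\{|s-\kappa|\leq2\delta\}\to0.
\end{align*}
Second, fix $\epsilon$ and choose $\chi$ with $|\chi'|\geq1/(2\epsilon)$ on $[2\delta,\epsilon]$. The right side of (\ref{nc}) is bounded. Combining the two estimates gives
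\begin{align*}
\limsup_{\delta\to0}\int_0^{T'}\nu_t^\delta\{|s-\kappa|\leq\epsilon\}\,dt\leq M\epsilon.
\end{align*}

The difference $g^\delta-g^\epsilon$ is bounded and supported in $\{|s-\kappa|\leq\epsilon\}$. By the isometry,
\begin{align*}
\limsup_{\delta\to0}\int_0^{T'}\big\|g^\delta[x^\delta]-g^\epsilon[x^\delta]\big\|^2dt\leq M\epsilon.
\end{align*}
In $L^2(\T\times(0,T'))$ we also have $g^\epsilon[x^\delta]\to g^\epsilon[x]$ as $\delta\to0$, and $g^\epsilon[x]\to g[x]$ as $\epsilon\to0$. Hence the controls of $x^\delta$ converge strongly to $-\frac br\mathcal G(t,x)$. By Lemma \ref{lem1}(a), $x$ solves the closed loop with initial state $\varphi$. This proves Theorem \ref{Thm2}.

\end{document}
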